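# ALMOST EXPEDIENT AND ALMOST MONOTONE LEARNING RULES

Claude

*Autonomous unpublished manuscript*

Börgers, Morales, and Sarin (2004) showed that a learning rule that improves performance in every environment must be a modified Cross rule, and they characterized the monotone rules. Oyarzun (2014) characterized the absolutely expedient ones. This paper extends these theorems, in the same two-period model, to rules that may fail to improve. Suppose that the expected deterioration never exceeds $\varepsilon$ times the rule's step size. If performance is expected payoff, the rule's expected movement is within $O(\sqrt\varepsilon)$ step sizes of that of an absolutely expedient rule. If performance is the probability of a best action, it is within $O(\varepsilon)$ step sizes of that of an absolutely expedient rule, and within $O(1/\sqrt{\log(1/\varepsilon)})$ step sizes of that of a monotone rule. These bounds are uniform in the number of actions and in the interior initial state, and as uniform bounds all three are of the best possible order. We also find the worst-case orders, in both $\varepsilon$ and the number of actions, when rules are compared payoff by payoff.

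KEYWORDS: Learning, absolute expediency, monotonicity, replicator dynamics, robustness.

## 1. INTRODUCTION

A WAY OF LEARNING CAN SERVE PEOPLE WELL even if it sometimes leads them slightly astray. Axioms for learning usually make no allowance for this. It is therefore important to know whether their implications survive small violations.

Börgers, Morales, and Sarin (2004), henceforth BMS, study a decision maker who chooses an action, observes a bounded payoff, and revises her choice probabilities. Her rule is *absolutely expedient* if it raises her expected payoff, and *monotone* if it raises the expected probability of the best actions. In both cases improvement is required in every environment in which the actions are not all equally good. BMS prove that either property forces the rule to be a modification of Cross' (1973) rule, whose expected movement is the replicator dynamics. They also prove that monotone rules are absolutely expedient, and that under a monotone rule a higher payoff from one action never makes another action more likely. Monotone rules thus cannot treat two actions as similar. Oyarzun (2014) completed the characterization of absolute expediency.

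These theorems do not describe a rule that misses the requirement by a tiny amount in a single environment. The rule of Roth and Erev (1995), for instance, is excluded however slowly it learns. We replace the exact theorems by inequalities that apply to all rules, with no assumption of linearity or continuity. The inequalities bound the distance from the exact classes in terms of the worst expected deterioration, which we call the rule's *defect*. The earlier characterizations are the case of zero defect.

The link with the replicator dynamics turns out to be robust. So is the implication from monotonicity to absolute expediency. In both cases the error in the expected movement is bounded by a power of the defect, whatever the number of actions.

The exclusion of similarity is much more fragile. An almost monotone rule does behave approximately like a monotone rule, uniformly in the number of actions, but the approximation improves only logarithmically. We construct rules, with exponentially many actions in a parameter $k$, whose monotonicity defect is exponentially small in $k$. Their expected movement nevertheless differs from that of every monotone rule by at least a constant times $1/\sqrt k$. This matches our upper bound.

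Section 2 sets out the model, and Section 3 states the two theorems. Section 4 shows that rules with a small defect are close to modified Cross rules. Section 5 corrects the coefficients of these rules and completes the upper bounds. Sections 6 and 7 prove the lower bounds. Section 8 discusses related work and the origins of the techniques.

## 2. MODEL

The set of strategies is $S=\{1,\dots,n\}$, with $n\ge2$. An *environment* $E$ assigns to each strategy $i$ a payoff distribution $\mu_i$ on $[0,1]$, with mean $\pi_i$. The set of strategies with the largest mean is $S^*$. The environment is *trivial* if $S^*=S$.

Today's choice is drawn from a fixed initial state $\sigma\in\Delta(S)$. Throughout, $\sigma_i>0$ for all $i$.

DEFINITION 1: A *learning rule* is a measurable function $L:S\times[0,1]\to\Delta(S)$. The distribution $L(j,x)$ governs tomorrow's choice if strategy $j$ paid $x$ today.

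We represent $L$ by the matrices $\Phi(x)$ with entries $\Phi_{ji}(x)=\sigma_jL(j,x)(i)$. The expected movements of the choice probabilities and of the expected payoff are
$$f_i=\sum_j\int\Phi_{ji}\,d\mu_j-\sigma_i,\qquad g=\sum_if_i\pi_i .$$
We write $f^E$ when the environment needs to be shown, and $f(I)=\sum_{i\in I}f_i$.

For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. The Euclidean norm is $|\cdot|_2$, and $\langle X,Y\rangle=\sum_{j,i}X_{ji}Y_{ji}$. Inequalities, and the positive and negative parts $X^+$ and $X^-$, are entrywise. Logarithms are natural.

DEFINITION 2: For two rules with the same initial state, let
$$d(L,L')=\sup_E\|f^E-f'^E\|,\qquad D(L,L')=\sum_j\sigma_j\sup_x\|L(j,x)-L'(j,x)\| .$$
The *step size* of $L$ is $D(L,L_0)$, where $L_0(j,x)=\sigma$ is the rule that never moves.

The distance $d$ compares the distributions of tomorrow's choice. The distance $D$ compares the reactions to each payoff. Clearly $d\le D\le2$. The distance to a class of rules is the infimum over that class.

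## 3. APPROXIMATE EXPEDIENCY AND MONOTONICITY

A rule is absolutely expedient if $g>0$ in all nontrivial environments, and monotone if $f(S^*)>0$ in all of them.

DEFINITION 3: The *expediency defect* and the *monotonicity defect* of $L$ are
$$a(L)=\sup_E\,(-g),\qquad m(L)=\sup_E\,(-f(S^*)).$$

Both defects are nonnegative, because trivial environments give zero. Replacing $L$ by $L'$ changes either defect by at most $d(L,L')$.

Call a nonnegative matrix *balanced with marginal $w$* if its vector of row sums and its vector of column sums both equal $w$. A *coupling* is a balanced matrix with marginal $\sigma$. Two couplings $P$ and $R$ define a rule $L[P,R]$ by
$$\Phi(x)=(1-x)P+xR .$$
Let $\mathcal U$ be the class of these rules. They are the modified Cross rules of BMS's Proposition 1, in different coordinates.

For such a rule put $M=R-P$. Define the *cross-effect matrix* $W$ by $W_{ii}=0$ and $W_{ji}=-M_{ji}$ for $j\ne i$. A negative entry $W_{ji}$ expresses similarity: a higher payoff from $j$ makes $i$ more likely. The rows and columns of $M$ sum to zero, so
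$$f_i=\sum_jM_{ji}\pi_j=\sum_jW_{ji}(\pi_i-\pi_j),\qquad g=\pi^TM\pi=\tfrac12\sum_{j,i}W_{ji}(\pi_i-\pi_j)^2. \tag{1}$$
For two rules in $\mathcal U$ we also have
$$\tfrac12\|M-M'\|\le D(L,L')\le\|P-P'\|+\|R-R'\| . \tag{2}$$

DEFINITION 4: The class $\mathcal A$ consists of the rules in $\mathcal U$ with $z^TMz\ge0$ for all $z\in\mathbb R^n$. The class $\mathcal M$ consists of the rules in $\mathcal U$ with $W\ge0$.

These classes are compact under $D$, and $L_0\in\mathcal M\subseteq\mathcal A$.

EXAMPLE 1: Cross' rule is $L[\sigma\sigma^T,\operatorname{diag}\sigma]$. For this rule (1) is the replicator equation. Mixing a rule in $\mathcal A$ with any positive amount of Cross' rule makes it absolutely expedient. The same operation makes a rule in $\mathcal M$ monotone.

THEOREM 1: *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $\sigma$ be interior, and let $0<\theta\le2$ and $0\le\varepsilon\le\frac12$. Suppose that $L$ has step size at most $\theta$ and satisfies the hypothesis in a row of the table. Then $d(L,\mathcal C)$ and $D(L,\mathcal C)$ are at most $C\theta$ times the rates in that row.*

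| | Hypothesis | $\mathcal C$ | Rate for $d$ | Rate for $D$ |
|---|---|---|---|---|
| (i) | $a(L)\le\theta\varepsilon$ | $\mathcal A$ | $\sqrt\varepsilon$ | $\min\{1,\sqrt{n\varepsilon}\}$ |
| (ii) | $m(L)\le\theta\varepsilon$ | $\mathcal A$ | $\varepsilon$ | $\min\{1,\sqrt n\,\varepsilon\}$ |
| (iii) | $m(L)\le\theta\varepsilon$ | $\mathcal M$ | $1/\sqrt{\log(1/\varepsilon)}$ | $\min\{1,n\varepsilon\}$ |

At $\varepsilon=0$ the logarithmic rate is read as zero. The choice $\theta=2$ places no restriction on the step size.

THEOREM 2: *All six rates are best possible. More precisely, there are absolute constants $c,C'>0$ such that the following holds for all $0<\theta\le2$ and $0<\varepsilon\le\frac12$. For each rate in the table, some rule with uniform initial state and step size at most $\theta$ satisfies the hypothesis and has distance from $\mathcal C$ at least $c\theta$ times that rate. The rule can be chosen with:*

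*(a) at most $n$ strategies, for each rate for $D$ and each given $n\ge2$;*

*(b) two strategies, for the rates for $d$ in rows (i) and (ii);*

*(c) at most $\varepsilon^{-C'}$ strategies, for the rate for $d$ in row (iii).*

REMARK 1: With $\varepsilon=0$, Theorem 1 shows that absolutely expedient rules lie in $\mathcal A$ and monotone rules lie in $\mathcal M$. By Example 1, these classes are therefore the closures of the absolutely expedient and the monotone rules. The exact characterizations can now be read from (1). Absolute expediency means that $L\in\mathcal U$ and $z^TMz>0$ for nonconstant $z$, which is Oyarzun's criterion. Monotonicity means that $L\in\mathcal M$ and that each nonempty proper subset $I$ has some $j\notin I$ and $i\in I$ with $W_{ji}>0$, which is the criterion of BMS.

REMARK 2: Conversely, $a(L)\le d(L,\mathcal A)$ and $m(L)\le d(L,\mathcal M)$. Along any sequence of rules, therefore, a defect is negligible relative to the step size if and only if the corresponding $d$-distance is. The number of strategies and the initial state may vary along the sequence.

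## 4. APPROXIMATE UNBIASEDNESS

Following BMS, we begin with the trivial environments.

DEFINITION 5: The *bias* $b(L)$ is the supremum of $\|f^E\|$ over trivial environments.

LEMMA 1: *If $L$ has step size at most $\theta>0$, then $b(L)\le\min\{\theta,\ 2m(L),\ 4\sqrt{\theta a(L)}\}$.*

PROOF: In every environment $\|f\|\le\theta$. Since the entries of $f$ sum to zero, $|f(I)|\le\theta/2$ for all $I$.

Take a trivial environment with movement $f\ne0$. Let $I=\{i:f_i<0\}$, so that $f(I)=-\|f\|/2$. Modify the environment as follows: with probability $\eta\in(0,1]$, the payoff is replaced by $1$ for strategies in $I$ and by $0$ for the others. The strategies in $I$ are now best, by a margin of $\eta$. The movement is affine in the payoff distributions, so the new values satisfy
$$f'(I)\le-\tfrac12\|f\|+\eta\theta,\qquad g'=\eta f'(I).$$
Letting $\eta\to0$ gives $m(L)\ge\|f\|/2$. Taking $\eta=\|f\|/(4\theta)$ gives $a(L)\ge\|f\|^2/(16\theta)$. *Q.E.D.*

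We shall complete matrices in two ways. First, suppose that $X\ge0$ has row sums $r\le w$ and column sums $c\le w$. Adding $(w-r)(w-c)^T/\|w-r\|$ makes it balanced with marginal $w$. The added mass is $\|w-r\|$, and nothing is added if this is zero. We call this the *product completion*. Second, if $X$ is balanced with marginal $w\le\sigma$, then
$$\widehat X=X+\operatorname{diag}(\sigma-w)$$
is a coupling.

PROPOSITION 1: *For every rule $L$ with bias $b$ there are couplings $P$ and $R$ such that $\|P-\Phi(0)\|\le b$, $\|R-\Phi(1)\|\le b$, and*
$$d(L,L[P,R])\le6b,\qquad D(L,L[P,R])\le16\sqrt n\,b .$$

PROOF: Let $\bar L$ be the rule with matrices $(1-x)\Phi(0)+x\Phi(1)$. Let $\psi_j(x)$ be row $j$ of $\Phi(x)-(1-x)\Phi(0)-x\Phi(1)$.

Given an environment $(\mu_j)$, construct two trivial environments. In $E'$, strategy $j$ has the equal mixture of $\mu_j$ and the distribution on $\{0,1\}$ with mean $1-\pi_j$. In $E''$, every strategy pays $0$ or $1$ with equal probability. All means in both environments are $\frac12$, and $\psi_j(0)=\psi_j(1)=0$. Hence
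$$\Big\|\sum_j\int\psi_j\,d\mu_j\Big\|=2\|f^{E'}-f^{E''}\|\le4b. \tag{3}$$
This says that $d(L,\bar L)\le4b$.

Fix payoffs $x_1,\dots,x_n$. Applying (3) to point masses at $x_j$ or $0$ bounds every partial sum of the vectors $\psi_j(x_j)$ by $4b$. Every signed sum is therefore bounded by $8b$. For independent fair signs $\xi_j$, Khintchine's inequality states that $\mathbb E|\sum_j\xi_jz_j|\ge|z|_2/\sqrt3$, which is at least $\|z\|/\sqrt{3n}$. Applying it in each coordinate gives $\sum_j\|\psi_j(x_j)\|\le8\sqrt{3n}\,b$. Thus $D(L,\bar L)\le8\sqrt{3n}\,b$.

The environment in which all payoffs are zero is trivial. The column sums of $\Phi(0)$ therefore differ from $\sigma$ by at most $b$ in norm. Scale down each column $i$ whose sum exceeds $\sigma_i$ until its sum is $\sigma_i$. This removes mass at most $b/2$, and the product completion then gives a coupling $P$ with $\|P-\Phi(0)\|\le b$. Construct $R$ from $\Phi(1)$ in the same way. Then $D(\bar L,L[P,R])\le2b$, and both claims follow. *Q.E.D.*

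## 5. CORRECTING OWN AND CROSS EFFECTS

It remains to move a rule in $\mathcal U$ into $\mathcal A$ or $\mathcal M$. Changing its coefficients may violate the constraints on probabilities. The next lemma restores these constraints at a cost that depends neither on $n$ nor on $\sigma$.

For a vector $\lambda\ge0$ with $\ell=\|\lambda\|$, define a stochastic matrix $Z$ and a linear map $T_\lambda$ by
$$Z_{ij}=\frac{\sigma_i\mathbf 1\{i=j\}+\lambda_i\sigma_j}{\sigma_i+\lambda_i},\qquad T_\lambda X=\frac{Z^TXZ}{1+\ell}.$$
This map preserves entrywise nonnegativity. It also preserves nonnegativity of the quadratic form.

LEMMA 2: *Let $X$ be balanced with marginal $w\le\sigma+\lambda$. Then $T_\lambda X$ is balanced with marginal at most $\sigma$, and $\|T_\lambda X-X\|\le5\ell$. If $w=\sigma+\lambda$, then $T_\lambda X$ is a coupling.*

PROOF: The new marginal is $Z^Tw/(1+\ell)$, and $Z^T(\sigma+\lambda)=(1+\ell)\sigma$. Moreover,
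$$\|Z^TXZ-X\|\le2\sum_{j,i}X_{ji}(1-Z_{jj}Z_{ii})\le4\sum_iw_i\frac{\lambda_i}{\sigma_i+\lambda_i}\le4\ell .$$
Since $\|Z^TXZ\|\le1+\ell$, dividing by $1+\ell$ causes a further change of at most $\ell$. *Q.E.D.*

For any square matrix $M$, let
$$\kappa(M)=\min\Big\{\|\lambda\|:\ \lambda\ge0,\ \ z^TMz+\sum_i\lambda_iz_i^2\ge0\text{ for all }z\Big\}.$$
This is the least total increase in the own effects $M_{ii}$ that makes the quadratic form nonnegative. The program is strictly feasible, so semidefinite duality gives
$$\kappa(M)=\max\Big\{-\sum_{j,i}M_{ji}\,v_j\cdot v_i:\ v_i\in\mathbb R^n,\ |v_i|_2\le1\Big\}. \tag{4}$$
In particular, $|\kappa(M)-\kappa(M')|\le\|M-M'\|$.

PROPOSITION 2: *If $L\in\mathcal U$, then $D(L,\mathcal A)\le12\kappa(M)$.*

PROOF: Let $\lambda$ attain the minimum. We may assume that $\ell=\|\lambda\|>0$. The matrices $P_1=P+\lambda\lambda^T/\ell$ and $R_1=R+\operatorname{diag}\lambda$ are balanced with marginal $\sigma+\lambda$. Given $z$, put $y=z-(\lambda\cdot z/\ell)\mathbf 1$. Then
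$$z^T(R_1-P_1)z=y^TMy+\sum_i\lambda_iy_i^2\ge0 .$$
By Lemma 2, $L[T_\lambda P_1,T_\lambda R_1]\in\mathcal A$. Each coupling has moved by at most $6\ell$. Now use (2). *Q.E.D.*

Next we express the monotonicity defect in terms of the cross effects. Write $W(J,I)=\sum_{j\in J,\,i\in I}W_{ji}$.

LEMMA 3: *If $L\in\mathcal U$, then $m(L)=\max\{-W(J,I):J\cap I=\emptyset\}$. For $u,v\in[0,1]^n$ we have $u^TWv\ge-4m(L)$. If $u$ and $v$ have disjoint supports, then $u^TWv\ge-m(L)$.*

PROOF: By (1),
$$f(S^*)=\sum_{j\notin S^*}\big(\max_i\pi_i-\pi_j\big)\,W(\{j\},S^*).$$
This is at least $W(J,S^*)$, where $J$ contains those $j\notin S^*$ with $W(\{j\},S^*)<0$. Conversely, take disjoint $J$ and $I\ne\emptyset$. Let the means be $1$ on $I$, $0$ on $J$, and $1-\eta$ elsewhere. Then $f(S^*)\to W(J,I)$ as $\eta\downarrow0$. This proves the formula, and bilinearity gives the claim for disjoint supports.

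For general $u$ and $v$, choose a uniformly random subset of $S$. Restrict $u$ to this subset and $v$ to its complement. Because $W$ has zero diagonal, the resulting bilinear form has expectation $u^TWv/4$. *Q.E.D.*

The following estimates are proved in the Appendix.

LEMMA 4: *(i) If a square matrix $M$ satisfies $z^TMz\ge-\delta$ on $[-1,1]^n$, then $\kappa(M)\le6\sqrt{\delta\|M\|}$. (ii) If $L\in\mathcal U$, then $\kappa(M)\le17m(L)$.*

To reach $\mathcal M$ we must remove the negative entries of $W$. Let $\mathcal H$ be the convex hull of the matrices $uv^T$ with $u,v\in\{-1,1\}^n$. It contains $uv^T$ for all $u,v\in[-1,1]^n$. Define the norm $\|X\|_\square=\max_{h\in\mathcal H}\langle X,h\rangle$, which is at most $\|X\|$.

PROPOSITION 3: *Let $L\in\mathcal U$. (i) $D(L,\mathcal M)\le44\,n\,m(L)$. (ii) For every integer $k\ge1$,*
$$d(L,\mathcal M)\le24\Big(4^{k+1}m(L)+\frac{\|W\|}{\sqrt k}\Big).$$

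Part (i) is proved in the Appendix.

PROOF OF PART (ii): Let $\delta$ be the expression in parentheses. By the minimax theorem,
$$\min_{V\ge0}\|V-W\|_\square=\max\{-\langle W,h\rangle:h\in\mathcal H,\ h\ge0\}. \tag{5}$$
Any $h$ on the right is the expectation of a random matrix $uv^T$ with sign vectors $u$ and $v$. Let $h_k$ be the average of $k$ independent copies. Since $h\ge0$, every entry satisfies
$$\mathbb E|(h_k^+)_{ji}-h_{ji}|\le\mathbb E|(h_k)_{ji}-h_{ji}|\le1/\sqrt k .$$
The sampled signs divide the rows into at most $2^k$ classes, and likewise the columns. On each product of classes $h_k^+$ is a constant in $[0,1]$. Lemma 3 gives $\langle W,h_k^+\rangle\ge-4^{k+1}m(L)$. Hence $-\langle W,h\rangle\le\delta$. By (5), some $V\ge0$ has $\|V-W\|_\square\le\delta$.

We now turn $V$ into a rule. The row sums and column sums of $W$ both equal $w=(M_{ii})_i\le\sigma$. The row sums $r$ and column sums $c$ of $V$ satisfy $\|r-w\|\le\delta$ and $\|c-w\|\le\delta$. Let $V'$ be the product completion of $V$ with marginal $\max\{r,c\}$. The added mass is $\|r-c\|/2\le\delta$. This marginal is at most $\sigma+\lambda$, where $\lambda_i=|r_i-w_i|+|c_i-w_i|$ and $\|\lambda\|\le2\delta$.

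By Lemma 2, $X=T_\lambda V'$ is balanced with marginal at most $\sigma$, and $\|X-W\|_\square\le12\delta$. The rule $L'=L[\widehat X,\operatorname{diag}\sigma]$ belongs to $\mathcal M$. By (1),
$$f'_i-f_i=\sum_j(X-W)_{ji}(\pi_i-\pi_j).$$
Multiply by arbitrary signs and sum over $i$. The result is a difference of two bilinear forms with arguments in $[-1,1]^n$. Therefore $\|f'-f\|\le2\|X-W\|_\square\le24\delta$. *Q.E.D.*

PROOF OF THEOREM 1: All distances in question are at most $\theta$, because $L_0\in\mathcal M$. Let $b=b(L)$, and let $L'=L[P,R]$ be the rule from Proposition 1. Put $M=R-P$ and $M^0=\Phi(1)-\Phi(0)$. Then $\|M^0\|\le2\theta$ and $\|M-M^0\|\le2b$.

*Row (i).* Lemma 1 gives $b\le4\theta\sqrt\varepsilon$. For $z\in[-1,1]^n$, consider the two environments with payoffs in $\{0,1\}$ and means $(\mathbf 1\pm z)/2$. In them the original rule $L$ has
$$g=\pm\tfrac12\,f^{E''}\cdot z+\tfrac14z^TM^0z,$$
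where $E''$ is as in the proof of Proposition 1. Averaging gives $z^TM^0z\ge-4\theta\varepsilon$. By Lemma 4(i),
$$\kappa(M)\le\kappa(M^0)+2b\le25\,\theta\sqrt\varepsilon .$$
Thus $D(L',\mathcal A)\le300\,\theta\sqrt\varepsilon$ by Proposition 2. Adding the bounds of Proposition 1 proves the row.

*Row (ii).* Now $b\le2\theta\varepsilon$. Hence
$$d(L,L')\le12\theta\varepsilon,\qquad D(L,L')\le32\sqrt n\,\theta\varepsilon,\qquad m(L')\le13\theta\varepsilon. \tag{6}$$
Proposition 2 and Lemma 4(ii) give $D(L',\mathcal A)\le204\,m(L')$, which proves the row.

*Row (iii).* The bound for $D$ follows from (6) and Proposition 3(i). It also settles the case $\varepsilon=0$. For $\varepsilon>0$, apply Proposition 3(ii) to $L'$ with $k=\lceil\log(1/\varepsilon)/\log16\rceil$. We have $\|W\|\le\|M\|\le4\theta$ and $4^{k+1}m(L')\le208\,\theta\sqrt\varepsilon$. The bound for $d$ follows from (6), since $\varepsilon\le\sqrt\varepsilon\le1/\sqrt{\log(1/\varepsilon)}$. *Q.E.D.*

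## 6. EXAMPLES

Our lower bounds rest on four inequalities. Rules in $\mathcal U$ are affine in the payoff and have no bias. Thus every rule satisfies
$$D(L,\mathcal U)\ge\tfrac12\big\|\Phi(\tfrac12)-\tfrac12\Phi(0)-\tfrac12\Phi(1)\big\|,\qquad d(L,\mathcal U)\ge b(L). \tag{7}$$
If $L\in\mathcal U$, and $h\in\mathcal H$ is nonnegative with zero diagonal, then
$$D(L,\mathcal M)\ge\tfrac12\|W^-\|,\qquad d(L,\mathcal M)\ge-\tfrac12\langle W,h\rangle. \tag{8}$$
The first inequality in (8) follows from (2). For the second, take $L'\in\mathcal M$. Environments with means $(\mathbf 1+u)/2$, for sign vectors $u$, show that $\|M-M'\|_\square\le2d(L,L')$. Also, $\langle M-M',h\rangle=\langle W'-W,h\rangle\ge-\langle W,h\rangle$.

We begin with a familiar rule.

EXAMPLE 2: Fix $n$ and $\sigma$. The Roth–Erev rule with total propensity $v\ge1$ applies Cross' rule to the transformed payoff
$$\frac x{v+x}=\frac x{v+1}+\psi(x),\qquad\psi(x)=\frac{x(1-x)}{(v+1)(v+x)} .$$
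Its step size is of order $1/v$. Put $r_i=\int\psi\,d\mu_i\in[0,v^{-2}]$. With moments taken under $\sigma$,
$$g=\frac{\operatorname{Var}\pi}{v+1}+\operatorname{Cov}(\pi,r)\ge-\frac{v+1}4\operatorname{Var}r .$$
Thus $a(L)=O(v^{-3})$. Dropping $\psi$ leaves a monotone rule, so $m(L)=O(v^{-2})$.

Suppose strategy 1 pays $\frac12$ for sure and the others pay $0$ or $1$ with equal probability. Then $\|f\|=2\sigma_1(1-\sigma_1)\psi(\frac12)$, which is of order $v^{-2}$. By Lemma 1, the two defects have exactly the orders $v^{-3}$ and $v^{-2}$. By (7), the rule attains the rates for $d$ in rows (i) and (ii) as $v\to\infty$.

In the next two examples $\sigma$ is uniform, $n$ is a power of two, and $H$ is Sylvester's Hadamard matrix. It is symmetric, has entries $\pm1$, and has orthogonal rows. Its first row consists of ones, its other rows sum to zero, and its trace is zero.

EXAMPLE 3: Let $\widetilde H$ be $H$ with its first row replaced by zeros. For $0<\gamma\le1$, add
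$$\gamma\min\{x,1-x\}\,\widetilde H/n^2$$
to the matrix $\Phi(x)$ of Cross' rule. This defines a rule, because the entries of Cross' matrix are at least $(1-x)/n^2$.

Let $z$ be the vector of deviations of $\pi$ from its average. Then $f=z/n+r$, where $r=\gamma\widetilde H^Tt/n^2$ for some $t\in[0,\frac12]^n$. The entries of $r$ sum to zero, and $|r|_2\le\gamma/(2n)$. Hence
$$g=|z|_2^2/n+r\cdot z\ge-n|r|_2^2/4,\qquad f(S^*)\ge-\|r\|/2 .$$
Together with (7), this gives
$$a(L)\le\frac{\gamma^2}{16n},\qquad m(L)\le\frac\gamma{4\sqrt n},\qquad D(L,\mathcal U)\ge\frac\gamma8 .$$
If $n=2$, the environment with sure payoffs $\frac12$ also gives $d(L,\mathcal U)\ge b(L)\ge\gamma/4$.

For the remaining constructions, note that a symmetric matrix $W$ with zero diagonal is a cross-effect matrix whenever
$$\sum_i|W_{ji}|\le\sigma_j\quad\text{for all }j. \tag{9}$$
Indeed, one can take $P=\widehat{W^+}$ and $R=\widehat{W^-}$.

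EXAMPLE 4: Let $n\ge4$ and $0<\gamma\le\frac13$. For $j\ne i$, set $W_{ji}=1/n^2$ if $H_{ji}=1$, and $W_{ji}=-\gamma/n^2$ otherwise. Condition (9) holds.

Let $I$ have $p\ge1$ elements, and put $s_j=\sum_{i\in I}H_{ji}$. For $j\notin I$,
$$W(\{j\},I)=\frac{(1-\gamma)p+(1+\gamma)s_j}{2n^2}\ge-\frac{\gamma p}{n^2}.$$
The left side is negative only if $s_j<-p/2$. Since $\sum_js_j^2=np$, this happens for at most $4n/p$ values of $j$. There are $n(n-2)/2$ negative entries in $W$. Lemma 3 and (8) therefore give
$$m(L)\le4\gamma/n,\qquad D(L,\mathcal M)\ge\gamma/8 .$$

## 7. HIDDEN SIMILARITY

We now show that the logarithm in Theorem 1 cannot be avoided. By Lemma 3, the monotonicity defect detects similarity only through sums of cross effects over product sets. We construct cross effects for which all these sums are almost nonnegative, although $\langle W,h\rangle$ is substantially negative for a test matrix $h$ as in (8).

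Let $\Omega=\{-1,1\}^q$, and let $x$ and $y$ be independent and uniform on $\Omega$. For $A,B\subseteq\Omega$, define
$$K_\rho(x,y)=\prod_{t=1}^q(1+\rho x_ty_t),\qquad F_\rho=\mathbb E[\mathbf 1_A(x)\mathbf 1_B(y)K_\rho(x,y)] .$$
Thus $F_\rho$ is the probability of $A\times B$ when corresponding coordinates have correlation $\rho$.

LEMMA 5: *For all $q$, all $A,B\subseteq\Omega$, and $0<\rho\le\frac15$,*
$$\sqrt{F_\rho F_{-\rho}}\ \ge\ F_0^{\,1+5\rho^2}.$$

LEMMA 6: *Suppose that $G:\Omega^2\to\mathbb R$ satisfies $\mathbb E[\mathbf 1_A(x)\mathbf 1_B(y)G(x,y)]\ge-\delta$ for all $A,B$. Draw $x^1,\dots,x^N,y^1,\dots,y^N$ independently and uniformly, and let*
$$\Delta_N=\max_{J,I\subseteq\{1,\dots,N\}}\Big(-\frac1{N^2}\sum_{j\in J,\,i\in I}G(x^j,y^i)\Big).$$
*Then $\mathbb E\Delta_N\le\delta+4\sqrt{\mathbb E[G^2]/N}$.*

Both lemmas are proved in the Appendix.

PROPOSITION 4: *There is an absolute constant $c>0$ such that, for every sufficiently large integer $k$, some rule $L\in\mathcal U$ with $2\lceil e^{8k}\rceil$ strategies and uniform initial state satisfies*
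$$m(L)\le2e^{-k/720},\qquad d(L,\mathcal M)\ge c/\sqrt k .$$

PROOF: Set $\rho=1/\sqrt k$, $q=k^2$, $s=1/6$, and $\beta=(1-s^2)^{3/4}$. Take $k\ge36$, so that $\rho\le s$. Define
$$G=(1+s)K_{-\rho}+(1-s)K_\rho-2\beta,\qquad\varphi(x,y)=\frac\rho s+\frac{x\cdot y}q .$$

*Step 1: $G$ is almost nonnegative on product sets.* The arithmetic–geometric mean inequality and Lemma 5 give
$$\mathbb E[\mathbf 1_A\mathbf 1_BG]\ge2F_0\Big(\sqrt{1-s^2}\,F_0^{5/k}-\beta\Big).$$
The right side is at least $-2F_0$. It is negative only if $F_0^{5/k}<(1-s^2)^{1/4}\le e^{-s^2/4}$, which implies $F_0<e^{-k/720}$. Lemma 6 therefore applies with $\delta=2e^{-k/720}$.

*Step 2: Moments.* We have $\mathbb E[K_r\varphi]=\rho/s+r$. Therefore
$$\mathbb E[G\varphi]=\frac{2\rho}s(1-s^2-\beta)=-2c_1\rho,$$
where $c_1=(\beta-1+s^2)/s>0$ is an absolute constant. With either argument fixed,
$$\mathbb EK_{\pm\rho}^2=(1+\rho^2)^q\le e^k,\qquad\mathbb EK_{\pm\rho}^4=(1+6\rho^2+\rho^4)^q\le e^{7k}.$$
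Hence, again with either argument fixed, $\mathbb E|G|\le4$, $\mathbb EG^2\le16e^k$, and $\mathbb EG^4\le256e^{7k}$.

*Step 3: Sampling makes $\varphi$ nonnegative.* Draw points as in Lemma 6, with $N=\lceil e^{8k}\rceil$. Write $G_{ji}$ and $\varphi_{ji}$ for the values at $(x^j,y^i)$. Consider four events.

(a) All $\varphi_{ji}$ are nonnegative. By Hoeffding's inequality, this fails with probability at most $N^2\exp(-q\rho^2/(2s^2))=N^2e^{-18k}$.

(b) Every row average and every column average of $(|G_{ji}|)$ is at most $5$. Conditional on the point that indexes a row or column, its entries are independent and identically distributed. Their average has fourth central moment $O(e^{7k}/N^2)$. By Markov's inequality and a union bound, (b) fails with probability $O(e^{7k}/N)$.

(c) $N^{-2}\sum_{j,i}G_{ji}\varphi_{ji}\le-c_1\rho$. Terms that share neither a row nor a column are independent, and $|\varphi|\le2$. The average thus has variance $O(e^k/N)$. By Chebyshev's inequality, (c) fails with probability $O(ke^k/N)$.

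(d) $\Delta_N\le6e^{-k/720}$. Lemma 6 gives $\mathbb E\Delta_N\le3e^{-k/720}$ for large $k$. Since $\Delta_N\ge0$, this event has probability at least $\frac12$.

The first three failure probabilities tend to zero. For large $k$ we can therefore fix a sample for which all four events occur.

*Step 4: The rule.* Take strategies $1,\dots,N,1',\dots,N'$. Put
$$W_{ji'}=W_{i'j}=\frac{G_{ji}}{10N^2},$$
and set all other entries to zero. By (b), condition (9) holds for the uniform initial state. By Lemma 3 and (d), the resulting rule has $m(L)\le2\Delta_N/10\le2e^{-k/720}$.

Let $h_{ji'}=\varphi_{ji}/2$, with all other entries zero. This matrix has zero diagonal and is nonnegative by (a). The formula for $\varphi$ expresses it as a combination of $q+1$ matrices $uv^T$ with $u,v\in[-1,1]^{2N}$. The weights are nonnegative and sum to $(\rho/s+1)/2\le1$, so $h\in\mathcal H$. By (c), $\langle W,h\rangle\le-c_1\rho/20$. Inequality (8) gives $d(L,\mathcal M)\ge c_1/(40\sqrt k)$. *Q.E.D.*

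PROOF OF THEOREM 2: Replacing $L$ by $(1-\theta/2)L_0+(\theta/2)L$ makes the step size at most $\theta$. It multiplies both defects, and the right sides of (7) and (8), by $\theta/2$. All our lower bounds come from (7) and (8), so it suffices to treat $\theta=2$.

For (a), replace $n$ by the largest power of two not exceeding it. In rows (i) and (ii), use Example 3 with $\gamma=\min\{1,\sqrt{n\varepsilon}\}$ and $\gamma=\min\{1,\sqrt n\,\varepsilon\}$, respectively. In row (iii), use Example 4 with $\gamma=\min\{1/3,n\varepsilon/2\}$ if $n\ge4$, and Example 3 with $\gamma=\varepsilon$ if $n=2$.

For (b), use Example 3 with $n=2$ and with $\gamma=\sqrt\varepsilon$ or $\gamma=\varepsilon$.

For (c), take the least $k\ge720\log(1/\varepsilon)$ that is large enough for Proposition 4. Then $m(L)\le2\varepsilon$. Since $\varepsilon\le\frac12$, we have $k=O(\log(1/\varepsilon))$. This gives both the distance and the number of strategies claimed. *Q.E.D.*

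REMARK 3: The logarithmic rate requires many strategies, since Theorem 1 also gives $d(L,\mathcal M)\le C\theta n\varepsilon$. We have not determined the worst case for this one distance as a joint function of $n$ and $\varepsilon$ when $n<\varepsilon^{-C'}$.

## 8. RELATED LITERATURE

Absolute expediency originates in the study of learning automata (Lakshmivarahan and Thathachar (1973)). The closest papers to this one are BMS and Oyarzun (2014), whose characterizations were recalled in Remark 1. Oyarzun and Sarin (2013) study related requirements that rank actions by risk. These characterizations concern rules that meet a requirement exactly. We know of no earlier bounds on the distance to the exact classes in terms of the defects. The route through unbiasedness, and the comparison of a sure payoff with a lottery of equal mean, are due to BMS. Section 4 makes their argument quantitative.

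Several techniques come from other fields. The truncation in Lemma 4(i) is the rounding method of Charikar and Wirth (2004). Lemma 4(ii) uses Krivine's (1979) idea of transforming vectors before cutting them with random hyperplanes. Regev and Toner (2009) used that idea to reproduce inner products exactly with two bits of communication, and their result suggested our argument. The combination of separation and approximation of a positive part in Proposition 3(ii) follows proofs of the dense model theorem by Reingold, Trevisan, Tulsiani, and Vadhan (2008) and Gowers (2010). Lemma 6 adapts the sampling argument of Rudelson and Vershynin (2007) to a one-sided bound.

The comparison of the three correlations $-\rho$, $0$, and $\rho$ on product sets is due to Chakrabarti and Regev (2012). They bound the arithmetic mean of $F_\rho$ and $F_{-\rho}$ when $\rho$ is of order $q^{-1/2}$. We need the geometric mean at $\rho=q^{-1/4}$. Reverse hypercontractivity (Mossel, O'Donnell, Regev, Steif, and Sudakov (2006)) bounds each probability separately, but its loss in the exponent is of order $\rho$, whereas we need $\rho^2$. Hadar, Liu, Polyanskiy, and Shayevitz (2019) obtain related dimension-free bounds for communication protocols. Our proof of Lemma 5 is modeled on the sequential representation of relative entropy used by Lehec (2013).

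## APPENDIX

PROOF OF LEMMA 4: In both parts we use (4), and fix vectors with $|v_i|_2\le1$.

*Part (i).* Let $\zeta_i$ be the inner product of $v_i$ with a common standard Gaussian vector. Let $\zeta_i'$ be $\zeta_i$ clipped to $[-t,t]$, where $t>0$. Since $|\zeta_i-\zeta_i'|\le|\zeta_i|^3/t^2$, the $L^2$ norm of this difference is at most $\sqrt{15}/t^2$. By Cauchy–Schwarz,
$$|v_j\cdot v_i-\mathbb E[\zeta_j'\zeta_i']|\le8/t^2 .$$
The hypothesis gives $\zeta'^TM\zeta'\ge-\delta t^2$. Thus $\kappa(M)\le\delta t^2+8\|M\|/t^2$. The infimum over $t$ is $2\sqrt{8\delta\|M\|}\le6\sqrt{\delta\|M\|}$.

*Part (ii).* Write $m=m(L)$ and $v_i=r_i\omega_i$, where $r_i\in[0,1]$ and $\omega_i$ is a unit vector. Put $\rho_{ji}=\omega_j\cdot\omega_i$. Applying the quadratic identity in (1) to each coordinate gives
$$\sum_{j,i}M_{ji}\,v_j\cdot v_i=\tfrac12\sum_{j,i}W_{ji}(r_i-r_j)^2+\sum_{j,i}W_{ji}r_jr_i(1-\rho_{ji}). \tag{10}$$
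Let $J_s=\{j:r_j\le s\}$ and $I_t=\{i:r_i>t\}$. The first term on the right equals
$$\iint_{0<s<t<1}\big(W(J_s,I_t)+W(I_t,J_s)\big)\,ds\,dt ,$$
which is at least $-m$ by Lemma 3.

For the second term, let $\tau$ denote a right angle. Euler's product for the cosine gives
$$\cos\big(\tau\sqrt{1-\rho_{ji}}\big)=\prod_{l\ge1}\Big(1-\frac1{(2l-1)^2}+\frac{\rho_{ji}}{(2l-1)^2}\Big).$$
Each factor defines a positive semidefinite matrix with unit diagonal. By Schur's product theorem and passage to the limit, so does the product. Hence there are unit vectors whose pairwise angles are $\tau\sqrt{1-\rho_{ji}}\in[0,2\tau]$.

A uniformly random hyperplane through the origin separates the $j$th and $i$th of these vectors with probability $\sqrt{1-\rho_{ji}}/2$. Two independent hyperplanes assign to each strategy a pair of signs. The pairs of $j$ and $i$ are opposite with probability $(1-\rho_{ji})/4$. For $p\in\{-1,1\}^2$, let $r^p$ be the restriction of the vector $r$ to the strategies with pair $p$. The second term in (10) equals
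$$4\,\mathbb E\sum_p(r^p)^TW\,r^{-p}.$$
The vectors $r^p$ and $r^{-p}$ have disjoint supports. By Lemma 3, this term is at least $-16m$. *Q.E.D.*

PROOF OF PART (i) OF PROPOSITION 3: Lemma 3, applied with $I=\{i\}$, shows that each column of $W^-$ sums to at most $m(L)$. Thus $\|W^-\|\le n\,m(L)$.

Let $Q=W^-+(W^-)^T$. This matrix is balanced, with some marginal $\lambda$ of mass $\ell=2\|W^-\|$. Let $P^\circ$ and $R^\circ$ be $P$ and $R$ with their diagonals set to zero. The matrices $X=P^\circ+Q$ and $Y=R^\circ$ are balanced with marginals at most $\sigma+\lambda$, and $X\ge Y$.

By Lemma 2, $P'=\widehat{T_\lambda X}$ and $R'=\widehat{T_\lambda Y}$ are couplings. Off the diagonal $P'\ge R'$, so $L[P',R']\in\mathcal M$. The off-diagonal entries of $P'$ differ from those of $P$ by at most $6\ell$ in total. For $R'$ and $R$ the corresponding bound is $5\ell$. Row sums are unchanged, so including the diagonals at most doubles these amounts. By (2), $D(L,\mathcal M)\le22\ell\le44\,n\,m(L)$. *Q.E.D.*

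PROOF OF LEMMA 5: We may assume that $A$ and $B$ are nonempty. Let $\nu_A$ and $\nu_B$ be the uniform distributions on them. Let $u_t$ be the conditional mean of $x_t$ given $x_1,\dots,x_{t-1}$ under $\nu_A$. Define $v_t$ in the same way from $\nu_B$. Put
$$\Lambda=\sum_t\big(\mathbb E_{\nu_A}u_t^2+\mathbb E_{\nu_B}v_t^2\big),\qquad\Gamma=\sum_t\mathbb E_{\nu_A}u_t\ \mathbb E_{\nu_B}v_t .$$
A sign with mean $u$ has relative entropy at least $u^2/2$ with respect to a fair sign. The relative entropies of $\nu_A$ and $\nu_B$ with respect to the uniform distribution on $\Omega$ sum to $\log(1/F_0)$. The chain rule therefore gives
$$\Lambda\le2\log(1/F_0). \tag{11}$$

*Step 1: A joint distribution.* For $r\in\{\rho,-\rho\}$, generate the pairs $(x_t,y_t)$ successively. Given the past, use the probabilities
$$\tfrac14(1+x_tu_t)(1+y_tv_t)\big(1+r(x_t-u_t)(y_t-v_t)\big).$$
The last factor is positive because $\rho\le\frac15$. Direct summation shows that these probabilities sum to one, that the conditional means are $u_t$ and $v_t$, and that the conditional covariance is $r(1-u_t^2)(1-v_t^2)$. The resulting distribution has marginals $\nu_A$ and $\nu_B$. Its density with respect to $\nu_A\otimes\nu_B$ is
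$$\prod_t\big(1+r(x_t-u_t)(y_t-v_t)\big).$$
Write $\mathbb E_r$ for expectation under it.

*Step 2: A covariance bound.* Each coordinate takes two values. Hence any functions $U$ on $A$ and $V$ on $B$ have martingale expansions
$$U-\mathbb E_{\nu_A}U=\sum_tU_t(x_t-u_t),\qquad V-\mathbb E_{\nu_B}V=\sum_tV_t(y_t-v_t),$$
where $U_t$ and $V_t$ depend only on earlier coordinates. By Step 1, the terms are also martingale differences with respect to the joint past. Therefore
$$|\operatorname{Cov}_r(U,V)|=\Big|r\sum_t\mathbb E_r\big[U_tV_t(1-u_t^2)(1-v_t^2)\big]\Big|\le\frac\rho2\big(\operatorname{Var}U+\operatorname{Var}V\big).$$
Here we used $\operatorname{Var}U=\sum_t\mathbb E_r[U_t^2(1-u_t^2)]$ and the analogous formula for $V$. Apply this bound to each pair $(u_t,v_t)$ and sum over $t$. We obtain
$$\Big|\sum_t\mathbb E_r[u_tv_t]-\Gamma\Big|\le\frac\rho2\Lambda. \tag{12}$$

*Step 3: Comparison with $K_r$.* We have
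$$\frac{F_r}{F_0}=\mathbb E_r\prod_tz_t^{-1},\qquad z_t=\frac{1+r(x_t-u_t)(y_t-v_t)}{1+rx_ty_t}.$$
Jensen's inequality and $\log z\le z-1$ give $\log(F_r/F_0)\ge-\sum_t\mathbb E_r[z_t-1]$. Since $x_ty_t=\pm1$,
$$z_t-1=\frac{r(u_tv_t-x_tv_t-y_tu_t)(1-rx_ty_t)}{1-\rho^2}.$$
The conditional expectation of the numerator, given the past, is
$$-ru_tv_t+\rho^2\big(u_t^2+v_t^2-u_tv_t\,\mathbb E_r[x_ty_t\mid\text{past}]\big)\le-ru_tv_t+\tfrac32\rho^2(u_t^2+v_t^2).$$
Together with (12), this yields
$$\log\frac{F_r}{F_0}\ge\frac{r\Gamma-2\rho^2\Lambda}{1-\rho^2}.$$
Neither $\Gamma$ nor $\Lambda$ depends on $r$. Averaging over $r=\pm\rho$ and using (11), we get
$$\log\frac{\sqrt{F_\rho F_{-\rho}}}{F_0}\ge-\frac{4\rho^2}{1-\rho^2}\log\frac1{F_0}\ge-5\rho^2\log\frac1{F_0}.$$
*Q.E.D.*

PROOF OF LEMMA 6: For distributions $\mu$ and $\nu$ on $\Omega$, let $\Delta(\mu,\nu)$ be the maximum of $-\iint u(x)v(y)G(x,y)\,d\mu\,d\nu$ over functions $u,v:\Omega\to[0,1]$. By bilinearity, it is at most $\delta$ when both distributions are uniform. Maximizing first over $v$ gives
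$$\Delta(\mu,\nu)=\max_u\int G_u^+\,d\nu,\qquad G_u(y)=-\int u(x)G(x,y)\,d\mu(x).$$

We use the contraction principle in the following form (Ledoux and Talagrand (1991, inequality (4.20))). If $\mathcal Z\subset\mathbb R^N$ is bounded, $\phi$ is 1-Lipschitz with $\phi(0)=0$, and the $\xi_i$ are independent fair signs, then
$$\mathbb E\sup_{z\in\mathcal Z}\sum_i\xi_i\phi(z_i)\le\mathbb E\sup_{z\in\mathcal Z}\sum_i\xi_iz_i .$$

Let $\nu_N$ be the empirical distribution of $N$ independent draws $y^i$ from $\nu$. Symmetrization, followed by contraction with $\phi(z)=z^+$, gives
$$\begin{aligned}\mathbb E\Delta(\mu,\nu_N)-\Delta(\mu,\nu)&\le\frac2N\,\mathbb E\sup_u\sum_i\xi_iG_u(y^i)^+\le\frac2N\,\mathbb E\sup_u\sum_i\xi_iG_u(y^i)\\&\le\frac2N\int\mathbb E\Big|\sum_i\xi_iG(x,y^i)\Big|\,d\mu(x)\le\frac2{\sqrt N}\Big(\iint G^2\,d\mu\,d\nu\Big)^{1/2}.\end{aligned}$$

Apply this with $\mu$ and $\nu$ uniform. Then condition on $\nu_N$ and apply it with the two arguments exchanged, replacing $\mu$ by the empirical distribution $\mu_N$ of the $x^j$. By Jensen's inequality, the second error also has expectation at most $2\sqrt{\mathbb E[G^2]/N}$. Finally, $\Delta_N\le\Delta(\mu_N,\nu_N)$. *Q.E.D.*

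## REFERENCES

BÖRGERS, T., A. J. MORALES, AND R. SARIN (2004): "Expedient and Monotone Learning Rules," *Econometrica*, 72, 383–405.

CHAKRABARTI, A., AND O. REGEV (2012): "An Optimal Lower Bound on the Communication Complexity of Gap-Hamming-Distance," *SIAM Journal on Computing*, 41, 1299–1317.

CHARIKAR, M., AND A. WIRTH (2004): "Maximizing Quadratic Programs: Extending Grothendieck's Inequality," *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*.

CROSS, J. G. (1973): "A Stochastic Learning Model of Economic Behavior," *Quarterly Journal of Economics*, 87, 239–266.

GOWERS, W. T. (2010): "Decompositions, Approximate Structure, Transference, and the Hahn–Banach Theorem," *Bulletin of the London Mathematical Society*, 42, 573–606.

HADAR, U., J. LIU, Y. POLYANSKIY, AND O. SHAYEVITZ (2019): "Communication Complexity of Estimating Correlations," *Proceedings of the 51st ACM Symposium on Theory of Computing*.

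KRIVINE, J.-L. (1979): "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics*, 31, 16–30.

LAKSHMIVARAHAN, S., AND M. A. L. THATHACHAR (1973): "Absolutely Expedient Learning Algorithms for Stochastic Automata," *IEEE Transactions on Systems, Man, and Cybernetics*, 3, 281–286.

LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach Spaces*. Berlin: Springer.

LEHEC, J. (2013): "Representation Formula for the Entropy and Functional Inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 885–899.

MOSSEL, E., R. O'DONNELL, O. REGEV, J. STEIF, AND B. SUDAKOV (2006): "Non-Interactive Correlation Distillation, Inhomogeneous Markov Chains, and the Reverse Bonami–Beckner Inequality," *Israel Journal of Mathematics*, 154, 299–336.

OYARZUN, C. (2014): "A Note on Absolutely Expedient Learning Rules," *Journal of Economic Theory*, 153, 213–223.

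OYARZUN, C., AND R. SARIN (2013): "Learning and Risk Aversion," *Journal of Economic Theory*, 148, 196–225.

REGEV, O., AND B. TONER (2009): "Simulating Quantum Correlations with Finite Communication," *SIAM Journal on Computing*, 39, 1562–1580.

REINGOLD, O., L. TREVISAN, M. TULSIANI, AND S. VADHAN (2008): "Dense Subsets of Pseudorandom Sets," *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*.

ROTH, A. E., AND I. EREV (1995): "Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term," *Games and Economic Behavior*, 8, 164–212.

RUDELSON, M., AND R. VERSHYNIN (2007): "Sampling from Large Matrices: An Approach through Geometric Functional Analysis," *Journal of the ACM*, 54, Article 21.
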